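# Adjacency and Diameters on Constrained Clique Partitioning Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Régnier and Wakabayashi characterized the edges of the clique partitioning polytope $\mathcal P_n$ and showed that its diameter is at most three. We prove that the smallest face containing any two vertices of $\mathcal P_n$ is a product of clique partitioning polytopes. From this we derive polynomial adjacency tests for three constrained versions of $\mathcal P_n$: blocks connected in a given graph, with optional size bounds; arbitrary restrictions on the blocks, with their number fixed; and size bounds with an arbitrary set of allowed numbers of blocks. The diameter is at most three for the partitions of any connected graph into connected blocks, whatever numbers of blocks are allowed. The monotone diameter of $\mathcal P_n$ is exactly $\lfloor 3n/4\rfloor$. All these polytopes have a coordinate for every pair of nodes. If only the edges of an arbitrary graph carry coordinates, adjacency becomes coNP-complete. So is deciding whether three vertices of $\mathcal P_n$ span a face.

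## 1. Introduction

A partition of $n$ nodes can be encoded by the 0/1-vector that marks the pairs lying in a common block. These vectors are the vertices of the *clique partitioning polytope* $\mathcal P_n$. Wakabayashi [**14**, 1989] gave a criterion for two of them to be adjacent and proved that $\operatorname{diam}(\mathcal P_n)=3$ for $n\ge4$. A note appended to that paper attributes the first proofs of both results to Régnier [**12**, 1983], whose work we know only through that note.

In clustering, not every partition is usually allowed. Restrictions on the number of blocks lead to the polytopes of Chopra and Rao [**3**, 1993] and of Deza, Grötschel and Laurent [**6**, 1992]. Restrictions on their sizes lead to those of Labbé and Özsoy [**8**, 2010]. Requiring the blocks to be connected in a graph gives the polytope of multicuts lifted to the complete graph; see Andres, Di Gregorio, Irmai and Lange [**1**, 2023]. These works deal mainly with facets. Since discarding vertices can create new edges, the criterion for $\mathcal P_n$ does not decide adjacency on such polytopes.

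In this paper we extend both theorems of Régnier and Wakabayashi. Theorem 3.1 describes the smallest face of $\mathcal P_n$ containing two given vertices; their criterion is the case of dimension one. Theorem 3.4 settles adjacency for each of the three kinds of restriction and for certain combinations of them. Theorem 4.1 extends the bound three to connected partitions of any connected graph, with any set of allowed numbers of blocks. Theorem 4.3 determines the monotone diameter whenever the allowed blocks are closed under taking subsets and their number is free. Section 5 shows that, unless $\mathcal P=\mathcal{NP}$, the adjacency test extends neither to triples of vertices nor to multicut polytopes of general graphs.

## 2. Definitions and Notation

Let $K_n=[V,E_n]$ be the complete graph on $n\ge2$ nodes. We identify a partition $A$ of $V$ with the set of edges inside its blocks, and also with the incidence vector $\chi^A$ of this set. Thus $\emptyset$ is the partition into singletons and $E_n$ has one block. We write $\#A$ for the number of blocks and $A(u)$ for the block containing $u$.

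Let $\mathcal F$ be a family of nonempty subsets of $V$, and let $N\subseteq\{1,\dots,n\}$. A partition $A$ is *admissible* if its blocks belong to $\mathcal F$ and $\#A\in N$. Set
$$\mathcal P(\mathcal F,N):=\operatorname{conv}\{\chi^A: A\text{ admissible}\}.$$
We write $\mathcal P(\mathcal F)$ when $N=\{1,\dots,n\}$.

The family $\mathcal F$ is *convex* if $X\subseteq Y\subseteq Z$ and $X,Z\in\mathcal F$ imply $Y\in\mathcal F$. Lower and upper bounds on the size, or on a nonnegative weight, define convex families. The family is *hereditary* if it contains all singletons and all nonempty subsets of its members. The cliques of a graph form a hereditary family, and hereditary families are convex. For a graph $G$ on $V$, we denote by $\operatorname{Conn}(G)$ the family of nonempty sets that induce connected subgraphs. A 2-connected graph has at least three nodes.

Let $A\ne B$ be partitions. The node sets of the components of $[V,A\cup B]$ that are not common blocks of $A$ and $B$ are called *regions*. They are also the node sets of the components of the graph formed by the edges of $A\triangle B$. Indeed, if $uv\in A\cap B$ lies in a region, there is a node $w\in A(u)\triangle B(u)$, and then $uw,vw\in A\triangle B$.

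A region $R$ is *nested* if it is a block of one of the two partitions. The blocks of the other partition inside $R$ are then its *pieces*, and $m(R)\ge2$ is their number. Any other region is *crossing*, and we set $m(R):=2$. Finally, $\sigma(R)$ is the number of blocks of $B$ in $R$ minus the number of blocks of $A$ in $R$.

A *mixture* of $A$ and $B$ is a random partition $D$ with $\mathbf E\,\chi^D=\frac12(\chi^A+\chi^B)$. Outcomes of probability zero are discarded. A mixture is *admissible* if all its values are. The midpoint of two vertices lies in the relative interior of the smallest face containing them, which gives the following standard fact.

**Lemma 2.1.** *Let $A\neq B$ be admissible. The vertices of the smallest face of $\mathcal P(\mathcal F,N)$ containing $A$ and $B$ are the values of the admissible mixtures. In particular, $A$ and $B$ are adjacent if and only if no admissible mixture takes a third value.*

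We use two observations repeatedly. If one event of probability $\frac12$ implies another of probability $\frac12$, the two coincide. If a mixture equals $B$ with probability $\frac12$, it equals $A$ otherwise.

## 3. Characterization of Adjacency

Let $\mathcal S(A,B)$ be the set of partitions obtained as follows. Keep the common blocks of $A$ and $B$. On each crossing region copy either $A$ or $B$. Divide each nested region into unions of pieces in any way.

**Theorem 3.1.** *Let $A\ne B$ be partitions. The smallest face $F(A,B)$ of $\mathcal P_n$ containing them has vertex set $\mathcal S(A,B)$. It is affinely isomorphic to*
$$\prod_{R\text{ region}}\mathcal P_{m(R)},$$
*and in each factor $A$ and $B$ correspond to the all-zero and the all-one vertex, in some order.*

**Proof:** (a) Let $D$ be a mixture. Then $A\cap B\subseteq D\subseteq A\cup B$, and each edge of $A\triangle B$ belongs to $D$ with probability $\frac12$. To prove that $D\in\mathcal S(A,B)$, it remains to treat a crossing region $R$. The argument for this step reworks the one in [**14**].

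Form the bipartite graph whose nodes are the blocks of $A$ and of $B$ in $R$, two blocks being joined when they meet. This graph is connected. Call a block *inner* if its degree is at least two. The inner blocks induce a connected subgraph. Moreover, every block $X$ has an inner neighbour, since otherwise $R=X$ would be nested.

Let $X$ and $Y$ be inner blocks of $A$ and $B$, respectively, with a common node $u$. Both $X\setminus Y$ and $Y\setminus X$ are nonempty. For $v\in X\setminus Y$ and $w\in Y\setminus X$ we have $vw\notin A\cup B$. So the events $uv\in D$ and $uw\in D$ are disjoint, and hence complementary. As $X\cap Y\subseteq D(u)\subseteq X\cup Y$, it follows that $D(u)$ is $X$ or $Y$, each with probability $\frac12$.

By connectivity there is a single event $\Omega$ of probability $\frac12$ on which all inner blocks of $A$ are blocks of $D$, and off which all inner blocks of $B$ are. An edge $e\in A\setminus B$ in $R$ lies in an inner block of $A$. So $\Omega$ implies $e\in D$, and the two events coincide. In the same way, an edge of $B\setminus A$ in $R$ belongs to $D$ exactly off $\Omega$. Thus $D$ agrees on $R$ with $A$ or with $B$.

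(b) Give each nested region one coordinate for each pair of pieces, recording whether they share a block. Give each crossing region one coordinate, recording whether $B$ is copied. This identifies $\operatorname{conv}\mathcal S(A,B)$ affinely with the stated product, and the midpoint of $A$ and $B$ becomes $\frac12\mathbf 1$.

The polytope $\mathcal P_m$ contains $0$, the unit vectors and $\mathbf 1$. Hence $\varepsilon\mathbf 1$ is interior to it for small $\varepsilon>0$, and so is $\frac12\mathbf 1$. Every member of $\mathcal S(A,B)$ is therefore a value of some mixture. Lemma 2.1 completes the proof. ∎

In particular, $A$ and $B$ are adjacent on $\mathcal P_n$ if and only if there is exactly one region $R$, and $m(R)=2$. This is the criterion of Régnier and Wakabayashi. To pass to constrained polytopes we need two more properties of mixtures.

**Lemma 3.2.** *Every mixture $D$ satisfies $\mathbf E\,\#D\le\frac12(\#A+\#B)$. If equality holds, then every value of $D$ agrees with $A$ or with $B$ on each region.*

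**Proof:** On a crossing region, $D$ agrees with each of $A$ and $B$ with probability $\frac12$, so the expected number of blocks there is the average of the two numbers. Now let a nested region have $m$ pieces, grouped by $D$ into $j$ blocks of $s_1,\dots,s_j$ pieces. Then
$$\sum_i\binom{s_i}{2}\le\frac m2\sum_i(s_i-1)=\frac m2(m-j),$$
with equality only if $j\in\{1,m\}$. The left side has expectation $\frac12\binom m2$. Hence $\mathbf E\,j\le\frac12(m+1)$, with equality only if $j\in\{1,m\}$ always. Summing over the regions gives the result. ∎

Suppose that the blocks of $A$ and $B$ belong to $\operatorname{Conn}(G)$. For a nested region $R$, let $G_R$ be the connected graph obtained from $G[R]$ by contracting each piece to a node. A region is *rigid* if it is crossing, or if it is nested and $G_R$ is not 2-connected.

**Lemma 3.3.** *Let $R$ be a rigid region, and let $D$ be a mixture whose blocks always belong to $\operatorname{Conn}(G)$. Then $D$ agrees on $R$ with $A$ or with $B$, each with probability $\frac12$.*

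**Proof:** If $m(R)=2$, this follows from Theorem 3.1. Otherwise $R$ is nested and $G_R$ has a cut node $X_0$. For distinct pieces $X,Y$, let $\Omega_{XY}$ be the event that they share a block of $D$. It has probability $\frac12$.

If $X$ and $Y$ lie in different components of $G_R-X_0$, then a block containing both must contain $X_0$. Thus $\Omega_{XX_0}=\Omega_{XY}=\Omega_{YX_0}$. Since there are at least two components, all the events $\Omega_{XX_0}$ equal a single event $\Omega$. On $\Omega$ the set $R$ is a block of $D$. So $\Omega$ implies every $\Omega_{XY}$ and coincides with it. Off $\Omega$, therefore, each piece is a block. ∎

**Theorem 3.4.** *Let $A$ and $B$ be distinct vertices of $\mathcal P(\mathcal F,N)$.*

(a) *Let $\mathcal F=\mathcal C\cap\operatorname{Conn}(G)$, with $\mathcal C$ convex and $G$ any graph on $V$, and let $N=\{1,\dots,n\}$. Then $A$ and $B$ are adjacent if and only if there is exactly one region and it is rigid.*

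(b) *Let $\mathcal F$ be arbitrary and $N=\{k\}$. Then $A$ and $B$ are adjacent if and only if no nonempty proper subfamily $\mathcal R$ of the regions satisfies $\sum_{R\in\mathcal R}\sigma(R)=0$.*

(c) *Let $\mathcal F$ be convex and $N$ arbitrary. Then adjacency does not depend on $\mathcal F$, and it can be decided from $A$, $B$ and $N$ in time polynomial in $n$.*

**Proof:** Given a nonempty proper subfamily of the regions, *exchanging* $A$ and $B$ on it produces two new partitions. Their blocks belong to $\mathcal F$, and they have the same midpoint as $A$ and $B$.

(a) Sufficiency follows from Lemmas 2.1 and 3.3. If there are several regions, an exchange shows that $A$ and $B$ are not adjacent.

Suppose that the only region $R$ is nested, say a block of $B$, and that $G_R$ is 2-connected with $m\ge3$ nodes. For each piece $X$, let $D_X$ arise from $B$ by dividing $R$ into $X$ and $R\setminus X$. The set $R\setminus X$ is connected. It belongs to $\mathcal C$ because it lies between a piece and $R$. So $D_X$ is admissible, and it differs from $A$ and $B$. Moreover,
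$$\frac1m\sum_X\chi^{D_X}=\frac2m\chi^A+\frac{m-2}m\chi^B .$$
Hence $A$ and $B$ are not adjacent.

(b) An exchange on a subfamily with sum zero yields two partitions with $k$ blocks, which proves necessity. Conversely, an admissible mixture $D$ attains equality in Lemma 3.2. So each of its values agrees with $A$ or $B$ on every region. The regions on which it agrees with $B$ have sum $\#D-\#A=0$. By hypothesis they comprise none or all of the regions, and thus $D\in\{A,B\}$.

(c) By convexity, all blocks of all members of $\mathcal S(A,B)$ belong to $\mathcal F$. Let $R_1,\dots,R_t$ be the regions. The *type* of $D\in\mathcal S(A,B)$ on $R_i$ is the pair $(j,p)$, where $j$ is its number of blocks in $R_i$ and $p$ is the average of its coordinates in the $i$-th factor. A crossing region has two types. For a nested region with $m$ pieces, the types correspond to the pairs $\bigl(j,\sum_h\binom{s_h}2\bigr)$ with $s_1+\dots+s_j=m$ and all $s_h\geq1$. There are at most $m^3$ such pairs, and dynamic programming lists them in polynomial time.

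Build a digraph on the nodes $(i,s)$, where $0\le i\le t$ and $0\le s\le n$. For each type $(j,p)$ on $R_i$ and each $s\le n-j$, put an arc with label $p$ from $(i-1,s)$ to $(i,s+j)$. Let $s_0$ be the number of common blocks. A *route* is a path from $(0,s_0)$ to a node $(t,s)$ with $s\in N$. The routes are precisely the type sequences of the admissible members of $\mathcal S(A,B)$. The routes $\pi_A,\pi_B$ of $A$ and $B$ carry the labels $0$ and $1$, in some order, at every step. They come from no other partition.

An admissible mixture gives a random route whose label at each step has mean $\frac12$. Conversely, given such a random route, realize it by a partition and permute the pieces of each nested region uniformly at random. Every coordinate of every factor then has mean $\frac12$, so we obtain an admissible mixture. Hence $A$ and $B$ are nonadjacent exactly when such a random route can take a value other than $\pi_A,\pi_B$.

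If $\pi_A$ and $\pi_B$ share a node $(i,s)$ with $0<i<t$, swapping their tails shows that this happens. Otherwise every third route uses an arc outside $\pi_A\cup\pi_B$. Consider then the unit flows from $(0,s_0)$ to the end nodes that have mean label $\frac12$ at each step, and maximize the total flow on the arcs outside $\pi_A\cup\pi_B$. This is a linear program of polynomial size. By path decomposition of flows, its optimum is positive if and only if $A$ and $B$ are nonadjacent. ∎

**Corollary 3.5.** *In cases (a) and (b), adjacency of two given vertices can be tested in time $\mathcal O(n^2)$.*

**Proof:** Case (a) needs only the regions and one test of 2-connectivity. In case (b) the sum over all regions is zero, so it suffices to look for a nonempty subfamily with sum zero that avoids one fixed region. Since $\sum_R|\sigma(R)|\le n$, the usual subset-sum recursion does this in time $\mathcal O(n^2)$. ∎

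## 4. The Diameter and the Monotone Diameter

The *diameter* of a polytope is that of the graph formed by its vertices and edges.

**Theorem 4.1.** *Let $G$ be a connected graph on $V$ and let $\emptyset\ne N\subseteq\{1,\dots,n\}$. Then $\mathcal P(\operatorname{Conn}(G),N)$ has diameter at most three. If $|N|=1$, its diameter is at most two.*

**Proof:** If $N\subseteq\{1,n\}$, there are at most two vertices. Otherwise let $k:=\min(N\setminus\{1\})$ and $s:=n-k+1$, so that $2\le s\le n-1$. For a connected set $Z$ with $|Z|\ge2$, let $H_Z$ be the partition whose only nonsingleton block is $Z$. We call $H_Z$ a *hook* if $|Z|=s$. Hooks exist and are admissible. The choice of $k$ gives the following.

$(*)$ An admissible partition other than $E_n$ has at least $k$ blocks. Its blocks have at most $s$ nodes, and if one has exactly $s$ nodes, the partition is a hook.

**Claim 1.** A hook $H=H_Z$ is adjacent to every other admissible partition $A$ with $k$ blocks.

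[Proof of Claim 1]. Neither $A$ nor $H$ equals $E_n$, so $E_n\notin\mathcal S(A,H)$. By $(*)$ and Lemma 3.2, every admissible mixture always has exactly $k$ blocks. It therefore suffices to verify the condition of Theorem 3.4(b), with $B=H$.

By $(*)$, the set $Z$ is not a block of $A$, so it lies in a region $R_0$. Every other region is a block of $A$ that $H$ divides into singletons, and so has $\sigma>0$. If a nonempty proper subfamily had sum zero, so would its complement. One of the two avoids $R_0$, a contradiction.

Claim 1 proves the assertion for $|N|=1$. Say that $Z$ *splits* $A$ if it contains exactly one end of some edge of $A$.

**Claim 2.** Let $A\ne E_n$ be admissible and let $H=H_Z\neq A$ be a hook. If the region $R_0$ containing $Z$ is rigid, then $A$ and $H$ are adjacent. This is the case whenever $Z$ splits $A$.

[Proof of Claim 2]. By Lemma 3.3, an admissible mixture has $Z$ as a block with probability $\frac12$. On this event it equals $H$, by $(*)$, and so it equals $A$ otherwise.

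If $Z$ splits $A$, then $R_0\supsetneq Z$. So $R_0$ is not a block of $H$, and by $(*)$ it is not a block of $A$. Hence $R_0$ is crossing.

**Claim 3.** Every admissible $A\ne\emptyset$ is a hook or is adjacent to a hook.

[Proof of Claim 3]. If $A=E_n$ and $H$ is any hook, the other members of $\mathcal S(A,H)$ have between $2$ and $k-1$ blocks and are not admissible. So $A$ and $H$ are adjacent. Otherwise let $X$ be a block of $A$ with $|X|\ge2$. By $(*)$ we may assume that $|X|<s$.

*Case 1.* Some $w\in X$ leaves $G-w$ connected. Choose a connected set $Z\subseteq V\setminus\{w\}$ with $s$ nodes that meets $X$. Then $Z$ splits $A$, and Claim 2 applies.

*Case 2.* There is no such $w$. Then $G-X$ is disconnected. Indeed, otherwise we could join spanning trees of $G[X]$ and $G-X$ by one edge, and obtain a spanning tree of $G$ with a leaf in $X$.

Choose a connected set $Z\supset X$ with $s$ nodes. If $s\ge|X|+2$, choose it to meet two components of $G-X$. If $Z$ splits $A$, we are done. If not, $Z$ is a nested region and $X$ is one of its pieces. Either $s=|X|+1$ and there are just two pieces, or $X$ is a cut node of $G_Z$. In both cases the region is rigid, and Claim 2 applies.

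Hooks are pairwise adjacent by Claim 1. By Claim 3, any two admissible partitions other than $\emptyset$ are therefore at distance at most three.

Finally, suppose that $\emptyset$ is admissible. Let $B\ne\emptyset$ be admissible, and let $H_Z$ be a hook equal or adjacent to $B$. Put $k':=\max(N\setminus\{n\})\geq k$. For every connected $Z'$ with $n-k'+1$ nodes, $H_{Z'}$ is adjacent to $\emptyset$, because the other members of $\mathcal S(\emptyset,H_{Z'})$ have more than $k'$ and fewer than $n$ blocks. If $k'=k$, take $Z'=Z$. Otherwise choose $Z'$ to contain both ends of an edge of $G$ leaving $Z$. Then $Z$ splits $H_{Z'}$, so $H_{Z'}$ is adjacent to $H_Z$ by Claim 2. In either case $B$ is within three steps of $\emptyset$. ∎

Both bounds are attained. The first is attained by $\mathcal P_n$ for $n\ge4$. For the second take $G=K_6$ and $N=\{4\}$: the partitions $\{12,45\}$ and $\{13,46\}$ are nonadjacent by Theorem 3.4(b).

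A short path need not improve a given objective at each step. Call a path *$c$-increasing* if $c^Tx$ increases strictly along each of its edges. The *monotone diameter* of a polytope is the least $\ell$ such that, for every $c$, each vertex has a $c$-increasing path of length at most $\ell$ to a maximizer of $c^Tx$. Put $g(m):=\min\{m-1,3\}$.

**Lemma 4.2.** *The distance between $\emptyset$ and $E_m$ on $\mathcal P_m$ is $g(m)$. If one of these vertices is the unique maximizer of $c^Tx$, then a $c$-increasing path of length $g(m)$ leads to it from the other.*

**Proof:** By Theorem 3.1, the neighbours of $\emptyset$ are the single edges and the neighbours of $E_m$ are the partitions with two blocks. So the distance is at least $g(m)$. The case $m=2$ is trivial. For $m=3$, pass through a single edge: one of positive weight if $E_3$ is the maximizer, and any edge if $\emptyset$ is.

Let $m\ge4$. Write $W:=\sum_e c_e$ and $w_v:=\sum_{u\ne v}c_{uv}$, and let $D_v$ have as blocks $\{v\}$ and its complement. We use the path from [**14**],
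$$\emptyset,\quad\{uv\},\quad D_v,\quad E_m,$$
whose vertices have the values $0$, $c_{uv}$, $W-w_v$ and $W$. The point is to choose $u$ and $v$ so that this sequence is strictly monotone.

*Case 1.* $E_m$ is the unique maximizer. Then every cut has positive weight. Choose $v$ with $w_v$ minimum. Since $w_v>0$, there is $u$ with $c_{uv}>0$. The cut around $\{u,v\}$ has weight $w_u+w_v-2c_{uv}>0$. Hence
$$2W=\sum_z w_z\ge w_u+w_v+(m-2)w_v>2c_{uv}+2w_v,$$
and so $0<c_{uv}<W-w_v<W$.

*Case 2.* $\emptyset$ is the unique maximizer. Then all weights are negative. Choose $uv$ with $c_{uv}$ maximum. As $D_v$ has at least three edges, $W<W-w_v<c_{uv}<0$. ∎

**Theorem 4.3.** *If $\mathcal F$ is convex, then the monotone diameter of $\mathcal P(\mathcal F)$ and the diameter of each of its faces are at most $\lfloor3n/4\rfloor$. If $\mathcal F$ is hereditary, then the monotone diameter and the largest diameter of a face both equal*
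$$\mu(\mathcal F):=\max_{D\text{ admissible}}\ \sum_{X\text{ block of }D}g(|X|).$$

**Proof:** Let $A\neq B$ be admissible and put $\ell(A,B):=\sum_Rg(m(R))$. By convexity all of $\mathcal S(A,B)$ is admissible. So $F(A,B)$ is also the smallest face of $\mathcal P(\mathcal F)$ containing $A$ and $B$. Distances in a product of polytopes add, so by Theorem 3.1 and Lemma 4.2 the distance between $A$ and $B$ in $F(A,B)$ is $\ell(A,B)$.

Now let $c$ and a nonoptimal vertex $A$ be given. Among the maximizers choose $B$ with $|A\triangle B|$ minimum. Every other $D\in\mathcal S(A,B)$ satisfies $A\triangle D\subsetneq A\triangle B$. Hence $B$ is the unique maximizer on $F(A,B)$, and thus in each factor. Applying Lemma 4.2 to one factor after another gives a $c$-increasing path of length $\ell(A,B)$.

For the upper bounds it remains to estimate $\ell(A,B)$. Since $g(m)\le3m/4$ and $m(R)\le|R|$, we have $\ell(A,B)\le3n/4$. If $\mathcal F$ is hereditary, each region $R$ contains a member of $\mathcal F$ with $m(R)$ nodes: a subset of $R$ if $R$ is nested, and the ends of an edge of $A\cup B$ if it is crossing. Completing these disjoint sets by singletons gives $\ell(A,B)\le\mu(\mathcal F)$.

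For the lower bounds, let $B$ attain $\mu(\mathcal F)$; we may assume $B\neq\emptyset$. The vertices $\emptyset$ and $B$ are at distance $\mu(\mathcal F)$ in the face $F(\emptyset,B)$, whose vertices are the partitions $D\subseteq B$. Let $c_e=1$ for $e\in B$ and $c_e=-n^2$ otherwise. Then $B$ is the unique maximizer, and every vertex outside this face has negative value. So a $c$-increasing path from $\emptyset$ to $B$ stays in the face and has length at least $\mu(\mathcal F)$. ∎

Blocks of four nodes, together with at most one smaller block, attain $\lfloor 3n/4\rfloor$. We thus obtain the following.

**Corollary 4.4.** *The monotone diameter of $\mathcal P_n$ is $\lfloor3n/4\rfloor$. For the polytope of partitions of an arbitrary graph into cliques, it is the maximum weight of a node-disjoint packing of copies of $K_2$, $K_3$ and $K_4$, with weights $1$, $2$ and $3$.*

## 5. Two Limits of the Adjacency Test

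**Theorem 5.1.** *Deciding whether three given vertices of $\mathcal P_n$ are the vertices of a two-dimensional face is coNP-complete.*

**Proof:** Three distinct 0/1-points span a triangle. It fails to be a face exactly when its barycentre is a convex combination of vertices that gives positive weight to a fourth vertex. A basic solution of the corresponding linear program is a certificate of polynomial size. So the problem is in coNP. We prove hardness in three steps.

(a) Let $U$ be a set of variables and $\mathcal L$ a family of subsets of $U$, called rows, that covers $U$. Put
$$Q:=\operatorname{conv}\Bigl\{y\in\{0,1\}^U:\sum_{t\in r}y_t=1\text{ for all }r\in\mathcal L\Bigr\}.$$
We realize $Q$ as a face of $\mathcal P_n$ on the node set $U\cup\mathcal L$. Impose in turn:

1. $x_{tt'}=0$ for distinct $t,t'\in U$, and $x_{tr}=0$ for $t\notin r$;
2. $\sum_{t\in r}x_{tr}=1$ for each row $r$;
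3. $x_{rr'}=\sum_{t\in r\cap r'}x_{tr}$ for each ordered pair of distinct rows.

After step 1 each block holds at most one variable, so the equations of step 2 hold with "$\le$". After step 2 each row shares a block with exactly one of its own variables, so the equations of step 3 hold with "$\le$". Thus the three steps define a face.

At its vertices, each variable $t$ either stands alone ($y_t=0$) or forms a block with all rows containing it ($y_t=1$), and every row lies in one such block. The correspondence between $x$ and $y$ is linear in both directions. Hence the face is isomorphic to $Q$.

(b) Consider a set of symbols and a family of ordered triples of distinct symbols. A map $f$ from the symbols to $\mathbf Z_3$ is *good* if
$$f(v)-f(u)=f(w)-f(v)\in\{0,1\}$$
for each triple $(u,v,w)$. Equivalently, $f(u)$, $f(v)+1$ and $f(w)+2$ are distinct.

Introduce a variable $(v,a)$ expressing $f(v)=a$. Take the rows $\{(v,0),(v,1),(v,2)\}$ for all symbols, and $\{(u,a),(v,a-1),(w,a-2)\}$ for all triples and all $a\in\mathbf Z_3$. The vertices of $Q$ are then the good maps, and the three constant maps are among them.

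If there are no others, $Q$ is a triangle. If $f$ is good and nonconstant, then $f$, $f+1$ and $f+2$ are three further vertices with the same barycentre as the constant maps. So the constant maps span a face if and only if no nonconstant good map exists.

(c) We reduce from the following $\mathcal{NP}$-complete problem (Garey and Johnson [**7**, 1979], problem LO4): given clauses of three unnegated Boolean variables, decide whether some assignment makes exactly one variable true in each clause.

Start with symbols $p_0,p_1,p_2$ and the triple $(p_0,p_1,p_2)$. To *place* a symbol $v$ at $i\in\mathbf Z_3$ means to add the triples $(p_i,v,v')$ and $(v,p_{i+1},v'')$, where $v',v''$ are new symbols.

- For each Boolean variable $t$, create $t_0,t_1,t_2$, place $t_i$ at $i$, and add the triple $(t_0,t_1,t_2)$.
- For each clause $C$, number its variables $0,1,2$ and create a symbol $z_C$. If $t$ is its variable number $i$, create $s_{C,i}$, place it at $i$, and add the triple $(t_i,s_{C,i},z_C)$.

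Let $f$ be good. After adding a constant we may assume $f(p_0)=0$. If $f(p_1)=0$, then $f(p_2)=0$, and every placed symbol $v$ has $f(v)\in\{0,1\}$ and $-f(v)\in\{0,1\}$. So $f(v)=0$. Each remaining symbol ends a triple whose first two values are $0$. Hence $f$ is constant.

Otherwise $f(p_i)=i$ for all $i$, and placing $v$ at $i$ says precisely that $f(v)\in\{i,i+1\}$. The triple $(t_0,t_1,t_2)$ then has the values $(0,1,2)$ or $(1,2,0)$. Call $t$ true in the second case. The triple $(t_i,s_{C,i},z_C)$ has the possible values
$$(i,i,i),\qquad(i,i+1,i+2),\qquad(i+1,i+1,i+1).$$
So a value for $s_{C,i}$ can be chosen exactly when the statements "$t$ is true" and "$f(z_C)=i+1$" are both true or both false. A value for $z_C$ can therefore be chosen exactly when $C$ has one true variable. Thus a nonconstant good map exists if and only if the instance is satisfiable. ∎

For a graph $G$ on $V$, let $\mathcal M(G)$ be the projection of $\mathcal P_n$ onto the coordinates of the edges of $G$. Up to the substitution $x\mapsto\mathbf 1-x$, this is the multicut polytope of $G$. It is also the projection of $\mathcal P(\operatorname{Conn}(G))$, on which adjacency is easy by Corollary 3.5.

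**Theorem 5.2.** *Given a graph $G$ and two vertices of $\mathcal M(G)$, deciding whether they are adjacent is coNP-complete.*

**Proof:** Membership in coNP follows as before. Matsui [**9**, 1994] proved that nonadjacency of two given vertices is $\mathcal{NP}$-complete on the set covering polytopes
$$\operatorname{conv}\Bigl\{y\in\{0,1\}^U:\sum_{t\in r}y_t\ge1\text{ for all }r\in\mathcal L\Bigr\}.$$
After eliminating the variables fixed by one-element rows, we may assume that each row has at least two elements. We realize such a polytope as a face of $\mathcal M(G)$.

For each $t\in U$ take an edge $a_tb_t$. For each row $\{t_1,\dots,t_l\}$ take new nodes $p_0,\dots,p_l$ and the edge $p_0p_l$. For $1\le j\le l$ and $t=t_j$, add the edges $p_{j-1}p_j$, $p_ja_t$, $p_{j-1}a_t$ and $p_jb_t$.

Impose $x=0$ on all edges $p_0p_l$, $p_{j-1}a_{t_j}$ and $p_jb_{t_j}$. On this face transitivity gives, for $t=t_j$,
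$$x_{p_{j-1}p_j}+x_{p_ja_t}\le1,\qquad x_{p_ja_t}+x_{a_tb_t}\le1 .$$
Impose equality in all these inequalities. With $y_t:=1-x_{a_tb_t}$ we obtain $x_{p_ja_t}=y_t$ and $x_{p_{j-1}p_j}=1-y_t$. Since $p_0$ and $p_l$ lie in different blocks, every vertex of the resulting face gives a cover $y$.

Conversely, let $y$ be a cover and define $x$ by these formulas. The edges of value $1$ form a forest. Its trees are rooted at the nodes $a_t$, the nodes $p_0$, and the isolated nodes $b_t$ with $y_t=1$. The root of $p_j$ is $a_{t_i}$ for the largest $i\le j$ with $y_{t_i}=1$, or $p_0$ if there is no such $i$.

Hence $p_l$ is separated from $p_0$, and $p_{j-1}$ from $a_{t_j}$. If $y_{t_j}=1$, then $p_j$ is separated from $p_{j-1}$, and $b_{t_j}$ is isolated. If $y_{t_j}=0$, then $p_j$ is separated from both $a_{t_j}$ and $b_{t_j}$. So every edge of value $0$ joins different trees, and $x$ is a vertex of the face. The face is therefore affinely isomorphic to the covering polytope. ∎

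## 6. Concluding Remarks

Naddef [**11**, 1989] bounds the diameter of a 0/1-polytope by its dimension, which for the faces of $\mathcal P_n$ can be as large as $\binom n2$. Theorem 4.3 replaces this by the exact maximum $\lfloor3n/4\rfloor$. For a triangle-free graph, Corollary 4.4 concerns the matching polytope and gives the matching number, a value that also follows from the adjacency criterion of Chvátal [**4**, 1975]. Building monotone paths one component at a time is a familiar idea for matching and set partitioning polytopes; see Rispoli [**13**, 1992] and Matsui and Tamura [**10**, 1995]. The additional work here lies in the nested regions.

Theorem 5.2 contrasts with the cut polytope, where adjacency is a connectivity condition for every graph (Barahona and Mahjoub [**2**, 1986]). Del Pia and Xu [**5**, 2026] likewise transfer Matsui's theorem through a face, in their case to multilinear polytopes. A gap between faces determined by two and by three vertices, measured by extension complexity, appears for a polytope of matroids in [**15**]. That construction also uses three solutions permuted by a symmetry.

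Two questions remain open here. We have no polynomial adjacency test for $\mathcal P(\operatorname{Conn}(G),N)$ when both $G$ and $N$ are arbitrary. We have also not determined the monotone diameter of $\mathcal P(\operatorname{Conn}(G))$ for general $G$.
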